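# Minimax Risk of Piecewise Constant Models under Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector $\theta^*\in\mathbb R^n$ with at most $k$ constant pieces is observed once at every site in Gaussian noise. Gao, Han and Zhang showed that, for $k\ge3$, the minimax rate is $k\log(en/k)$, and that it falls to $k\log\log(16n/k)$ if $\theta^*$ is nondecreasing. We ask which of these logarithms survive when $B$ further measurements may be taken at sites chosen from the data, and we determine both minimax rates for all $2\le k\le n$ and $B\ge0$. When $B=n$, the isotonic rate becomes $k$. The unconstrained rate becomes $k\log\log(16n/k)$, and no sequential scheme improves on it. A single follow-up batch, chosen without knowing $k$, attains both rates, whereas designs fixed in advance leave the original logarithms in place. We also find the exact limiting error of sequential tests for a bump of unknown position and length. The main lower bound comes from Doob's upcrossing inequality, applied across spatial scales to the design itself.

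**Keywords:** Piecewise constant models; isotonic regression; adaptive sensing; minimax rates; iterated logarithm; upcrossing inequality.

## 1 Introduction

Consider an observation $X\sim N(\theta^*,\sigma^2I_n)$ with known $\sigma$, and the following two models for its mean:

1. the set $\Theta_k$ of vectors that are constant on each interval of some partition of $[n]=\{1,\dots,n\}$ into at most $k$ intervals;
2. the set $\Theta_k^\uparrow$ of nondecreasing members of $\Theta_k$.

Gao et al. [2017] found the minimax risks of both under squared error. For $k\ge3$ they are of order $\sigma^2k\log(en/k)$ and $\sigma^2k\log\log(16n/k)$. The logarithms arise from short segments on which noise resembles signal. An experimenter who saw such a segment would want to measure it again. This paper asks how much that helps.

After seeing $X$, a *sequential procedure* takes at most $B$ follow-up observations. Each has the form $\theta^*_x+\sigma\xi$, where $\xi$ is a fresh standard normal variable and the site $x$ may depend on all earlier data and on auxiliary randomness. For a model $\Theta$, define
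$$\mathcal R(\Theta,B)=\inf\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2,$$
with the infimum over sequential procedures and estimators. Define $\mathcal R^{\rm fix}(\Theta,B)$ likewise for *fixed designs*, whose sites are chosen independently of the data, possibly at random. A *two-stage* procedure consists of a fixed design followed by one batch of observations. Throughout,
$$N=n+B,\qquad D=\frac{n+B}{k+B}\in[1,n/k].$$

### 1.1 Piecewise constant model: an iterated logarithm remains

We prove that
$$\mathcal R(\Theta_k,B)\asymp\frac{\sigma^2n}{N}\times\begin{cases}\log\log(16D),&k=2,\\ k\{\log(eD)+\log\log(16n/k)\},&3\le k\le n.\end{cases}\tag{1}$$
At $B=0$ this is the rate of Gao et al. [2017]. For $B\ge n$ we have $D\le2$, so the logarithm disappears, but for $k\ge3$ an iterated logarithm remains. Three lines of earlier work are closest to (1).

(i) Castro et al. [2005] compared active and passive regression for piecewise constant functions. Their rates are determined up to logarithmic factors, and at that resolution the two coincide in one dimension. Hall and Molchanov [2003] and Lan et al. [2009] showed that sequential designs locate a jump of fixed size much more accurately. The risk in (1) is governed by weak features whose very presence is in doubt.

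(ii) For sparse vectors, adaptive sampling removes the dependence on $n$ from the amplitude needed to find the support [Haupt et al., 2011; Malloy and Nowak, 2014]. Arias-Castro et al. [2013] gave lower bounds, without logarithmic factors, for the corresponding estimation problem. The passive lower bound for $\Theta_k$ comes from the sparse vectors it contains, so one might expect the rate $\sigma^2k$ when $B=n$. Equation (1) refutes this.

(iii) With one observation per site, detecting a short bump $\mu\mathbf 1_I$ requires energy $\mu^2|I|$ of order $\sigma^2\log n$ [Arias-Castro et al., 2005]. With adaptive sampling and a *known* length $|I|$, constant energy suffices [Castro and Tánczos, 2015]. Theorem 4.1 shows that for unknown length the critical energy is $2\sigma^2(n/N)\log\log n$, and that the constant 2 is exact when $N/n\to\infty$.

### 1.2 Isotonic piecewise constant model: the iterated logarithm disappears

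For $2\le k\le n$ we prove that
$$\mathcal R(\Theta_k^\uparrow,B)\asymp\frac{\sigma^2n}{N}\,k\log\log(16D).\tag{2}$$
Thus a follow-up budget equal to any fixed fraction of $n$ gives the parametric rate. For $k\ge3$ and $B\ge n$, our results read as follows, in units of $\sigma^2n/N$.

| | Best fixed design | Two stages, or fully sequential |
|---|---|---|
| $\Theta_k$ | $k\log(en/k)$ | $k\log\log(16n/k)$ |
| $\Theta_k^\uparrow$ | $k\log\log(16n/k)$ | $k$ |

In the unconstrained model, sequential sampling therefore gains exactly as much as a monotonicity assumption would. To our knowledge, the dependence on $B$ in (1) and (2) is new, as is Theorem 4.1.

Several of our tools are borrowed. Bull [2013] allocated design points according to the ranks of empirical wavelet coefficients, and our designs also use ranks. Truncated second moments are standard in minimax testing [Ingster and Suslina, 2003]. The fact that local averages can change appreciably at only a few scales has been used in online prediction [Drucker, 2013; Feige et al., 2017]. Here we apply it to the density of the design.

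### 1.3 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\bar v_I$ for the mean of a vector $v$ over $I$, and $T_I$ for the number of observations taken in $I$, including those in $X$. A *dyadic interval* is a set of integers $((t-1)2^j,t2^j]$. The law of the whole record of a procedure under the mean $\eta$ is $\mathbb P_\eta$. Total variation distance is denoted by TV, and $\mathbb E[Y;F]=\mathbb E[Y\mathbf 1_F]$.

### 1.4 Paper organization

Section 2 describes the designs and their risk bounds. Section 3 gives matching lower bounds. Section 4 treats detection, and Section 5 removes the need to know $k$ or the model. All proofs are in Section 6.

## 2 Risk bounds

We begin with two reductions. First, it is enough to treat $B\le n$. If $B>n$, run the procedure for $B=n$ with every observation replaced by a mean of $\lfloor N/(2n)\rfloor$ replicates. This reduces the variance to at most $4\sigma^2n/N$, while $D\in[1,2]$ for both budgets. So let $\delta=B/n\le1$. With $1/0=\infty$, we have
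$$D\asymp\min\{n/k,1/\delta\}.\tag{3}$$

Second, we split the data by adding noise, as in Section 5 of Gao et al. [2017]. Draw independent $W_1,W_2,W_3\sim N(0,3\sigma^2I_n)$ and put $X^{(i)}=X+W_i-(W_1+W_2+W_3)/3$. These are three independent $N(\theta^*,3\sigma^2I_n)$ vectors. After adding noise to the follow-ups and rescaling, we may assume that the three copies and all follow-ups have unit variance.

The following two designs use only $X^{(1)}$, and neither depends on $k$. Ties in rank are broken by position.

**Scan design.** For each $j\ge1$ with $b=2^{j-1}\le n$, call the dyadic intervals of length $b$ contained in $[n]$ *bins*. A site $x$ in a bin $A$ receives the score
$$S_b(x)=\max\Big\{\sqrt{|I|}\,\big|\bar X^{(1)}_I-\bar X^{(1)}_A\big|:\ I\text{ dyadic},\ x\in I\subset A\Big\}.$$
Sites in no bin receive the score $+\infty$. Rank the sites by decreasing score, and take $\lfloor\delta\sqrt{n/r}/(12j^2)\rfloor$ follow-ups at the site of rank $r$.

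**Slope design.** Let $\tilde\theta$ be the isotonic regression of $X^{(1)}$, extended by $-\infty$ to the left of $[n]$ and by $+\infty$ to the right. Put
$$H(x)=\min\{\ell\ge1:\ \tilde\theta_{x+\ell}-\tilde\theta_{x-\ell}\ge\ell^{-1/2}\}.$$
Rank the sites by increasing $H$, and take $\lfloor\delta\sqrt{n/r}/6\rfloor$ follow-ups at the site of rank $r$.

Since $\sum_{r\le n}r^{-1/2}\le2\sqrt n$ and $\sum_jj^{-2}<2$, each design uses at most $B/3$ follow-ups.

**Theorem 2.1.** *For every $2\le k\le n$ and $B\ge0$, there is an estimator based on the scan design such that*
$$\sup_{\theta^*\in\Theta_k}\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{\sigma^2n}{N}\,k\{\log(eD)+\log\log(16n/k)\}.$$

**Theorem 2.2.** *For every $2\le k\le n$ and $B\ge0$, there is an estimator based on the slope design such that*
$$\sup_{\theta^*\in\Theta_k^\uparrow}\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{\sigma^2n}{N}\,k\log\log(16D).$$

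Each theorem rests on a lemma that bounds what its design overlooks. Both lemmas use the unit variance normalization.

**Lemma 2.1.** *Let $\theta^*\in\Theta_k$, $b=2^{j-1}$ and $\rho=n/(kb)\ge2$. Let $U$ consist of the first $2kb$ sites in the ranking by $S_b$. Then every $x\notin U$ lies in a bin $A(x)$, and*
$$\mathbb E\sum_{x\notin U}\big(\theta^*_x-\bar\theta^*_{A(x)}\big)^2\lesssim k\log(3\rho j).$$

**Lemma 2.2.** *Let $\theta^*\in\Theta_k^\uparrow$, let $\ell\ge1$ be an integer, and put $U_\ell=\{x:H(x)\le\ell\}$. Then $\mathbb E|U_\ell|\lesssim k\ell$. Moreover, every interval $I=[u,u']\subset[n]$ with $|I|\le\ell/2$ satisfies*
$$(\theta^*_{u'}-\theta^*_u)^2\,\mathbb P(I\not\subset U_\ell)\lesssim1/\ell.$$

These lemmas explain the difference between the two models. A monotone signal cannot undo a rise, so a fine feature stays visible at every coarser scale $\ell$. A bump may be visible only near its own scale. The scan must then examine $j$ scales, and it pays $\log j$.

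## 3 Minimax lower bounds

The next theorem shows that additional stages cannot improve the rates of Section 2.

**Theorem 3.1.** *For every $B\ge0$,*
$$\mathcal R(\Theta_k^\uparrow,B)\gtrsim\frac{\sigma^2n}{N}\,k\log\log(16D),\qquad 2\le k\le n,\tag{4}$$
$$\mathcal R(\Theta_k,B)\gtrsim\frac{\sigma^2n}{N}\,k\{\log(eD)+\log\log(16n/k)\},\qquad 3\le k\le n.\tag{5}$$

Combining this with Theorems 2.1 and 2.2, and with Proposition 5.1 for the upper bound on $\Theta_2$, gives the minimax rates.

**Corollary 3.1.** *Equations (1) and (2) hold, and two-stage procedures attain them.*

The second stage cannot be dispensed with.

**Theorem 3.2.** *For $3\le k\le n$ and $B\ge0$,*
$$\mathcal R^{\rm fix}(\Theta_k,B)\asymp\frac{\sigma^2n}{N}\,k\log(en/k),\qquad \mathcal R^{\rm fix}(\Theta_k^\uparrow,B)\asymp\frac{\sigma^2n}{N}\,k\log\log(16n/k).$$

The iterated logarithm in (5) comes from the following lemma. It covers any sequential rule that takes a bounded number of unit variance observations on $[m]$.

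**Lemma 3.1.** *Fix $\gamma>0$. There are distributions $\pi_m$ on the intervals of $[m]$, and numbers $\varepsilon_m\to0$, with the following property for all large $m$. Let $\nu>0$, and suppose that the sampling rule satisfies $\mathbb E_0T_{[m]}\le\nu m$. Put $\tau=2\gamma\nu^{-1}\log\log m$, and let $\mathbb P_I$ be the law under the mean $\sqrt{\tau/|I|}\,\mathbf 1_I$. Then*
$$\mathrm{TV}\Big(\mathbb P_0,\int\mathbb P_I\,d\pi_m(I)\Big)\le\gamma+\varepsilon_m.$$

**Remark 3.1.** The idea is as follows. To confirm a weak bump, a procedure has to sample it more densely than its surroundings. Along nested intervals shrinking to a random site, the sampling densities form a nonnegative martingale. Such a martingale makes a substantial upcrossing at only $O(1)$ scales on average, out of nearly $\log m$. The bump must therefore be strong enough to single out its own scale.

**Remark 3.2.** For $N\ge2n$, requiring the procedure to begin with $X$ does not affect the rates. Any scheme with $N$ observations can be run as a follow-up with $B=N$, which at most doubles the sample size.

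## 4 Extension to the detection of a bump

Lemma 3.1 is sharp, including its constant. Define the minimax testing error
$$\mathcal E(n,B,\gamma)=\inf\Big\{\mathbb P_0(\phi=1)+\sup\,\mathbb P_{\mu\mathbf 1_I}(\phi=0)\Big\}.$$
The infimum is over sequential procedures and tests $\phi$. The supremum is over intervals $I\subset[n]$ and $\mu\in\mathbb R$ such that
$$\mu^2|I|\ge2\gamma\,\frac{\sigma^2n}{N}\log\log n.$$

**Theorem 4.1.** *Fix $\gamma>0$ and let $n\to\infty$. For any sequence of budgets, $\liminf\mathcal E(n,B,\gamma)\ge(1-\gamma)_+$. If $B/n\to\infty$, then*
$$\mathcal E(n,B,\gamma)\to(1-\gamma)_+,$$
*and three stages suffice to attain this limit.*

Below the critical energy, the error is linear in $\gamma$. It is attained by concentrating the budget on a random fraction of about $\gamma$ of the sites.

## 5 Adaptive estimation

The designs are free of $k$, so only the final estimator has to be selected. In a single batch, run the scan design, the slope design, and the slope design for $-X^{(1)}$. This uses at most $B$ follow-ups.

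For each $k\in\{2,\dots,n\}$, Section 2 now provides three candidates, intended for $\Theta_k$, $\Theta_k^\uparrow$ and $-\Theta_k^\uparrow$. None of them uses $X^{(3)}$. Write $k(\eta)$ for the index of the candidate $\eta$. In the unit variance normalization, let $\hat\theta$ be a candidate minimizing $\|X^{(3)}-\eta\|^2+k(\eta)$.

**Proposition 5.1.** *This two-stage procedure attains the rates (1) and (2) simultaneously for all $2\le k\le n$.*

## 6 Proofs

All observations in this section have unit variance.

### 6.1 Proofs of upper bounds

We use Theorem 2.1 and Corollary 2.1 of Gao et al. [2017]. They state that, given one $N(\theta,vI_m)$ observation and $2\le s\le m$, least squares over the relevant model has risk at most
$$Cvs\log(em/s)\ \text{ if }\theta\in\Theta_s,\qquad Cvs\log\log(16m/s)\ \text{ if }\theta\in\Theta_s^\uparrow,\tag{6}$$
for a universal constant $C$. Note also that the bin means of a vector with $k$ pieces form a vector with at most $2k$ pieces, which is nondecreasing if the original is.

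**Proof of Theorem 2.1.** Put $G=\log(en/k)$ and $\rho_0=2\cdot96^2G^6/\delta^2$.

If $n/k<\rho_0$, apply least squares to $X^{(2)}$. Its risk is $O(kG)$ by (6). In this case $G\lesssim\min\{G,\log(e/\delta)\}+\log G$, so (3) gives the claim.

Otherwise $D\asymp1/\delta$. Choose $b=2^{j-1}$ with $\rho=n/(kb)\in[\rho_0,2\rho_0)$, so that $j\le2G$. Let $U$ be as in Lemma 2.1. The number of follow-ups at each site of $U$ is at least
$$\big\lfloor\delta\sqrt{\rho/2}/(48G^2)\big\rfloor\ge\lfloor2G\rfloor\ge\lceil G\rceil.$$
Given $X^{(1)}$, the restriction of $\theta^*$ to $U$ is a fixed vector of length $2kb$ with at most $k$ pieces. Estimate it by least squares from the means of $\lceil G\rceil$ follow-ups per site. By (6), the risk is $O(k\log(2eb)/G)=O(k)$.

For $x\notin U$, estimate $\theta^*_x$ by an estimate of $\bar\theta^*_{A(x)}$. To obtain it, apply least squares with $2k$ pieces to $(\sqrt b\,\bar X^{(2)}_A)_A$, which has unit variance and length $\lfloor k\rho\rfloor$, and divide by $\sqrt b$. By (6) and Lemma 2.1, the risk outside $U$ is $O(k\log(3\rho j))$. Finally,
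$$\log(3\rho j)\lesssim\log(e/\delta)+\log G\lesssim\log(eD)+\log\log(16n/k).\qquad\square$$

**Proof of Theorem 2.2.** Put $\rho_0=16/\delta^8$. If $n/k<\rho_0$, then $n/k\lesssim D^8$ by (3), and least squares on $X^{(2)}$ suffices by (6).

Otherwise $D\asymp1/\delta$. Choose a power of two $b$ with $n/(kb)\in[\rho_0,2\rho_0)$. We estimate the first $b\lfloor n/b\rfloor$ coordinates. The same argument with translated bins handles the last $b\lfloor n/b\rfloor$ coordinates, and the two sets cover $[n]$.

In the orthonormal Haar basis, the loss splits into a part from the bin means and a part from the coefficients $\beta_I$ on dyadic intervals of lengths $d=2,4,\dots,b$. Estimate the bin means from $X^{(2)}$ by isotonic least squares with $2k$ pieces. By (6), this contributes
$$O(k\log\log(16\rho_0))=O(k\log\log(16D)).$$

Now fix $d$. Put $\rho=n/(kd)\ge\rho_0$ and $\ell=\lceil d\sqrt\rho\rceil\ge4d$. There are at most $k\rho$ coefficients of length $d$, and at most $k$ of them are nonzero.

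The set $U_\ell$ is an initial segment of the ranking by $H$. Hence each of its sites has at least $p=\lfloor\delta\sqrt{n/|U_\ell|}/6\rfloor$ follow-ups. Average $p$ of them with the entry of $X^{(2)}$. Given $X^{(1)}$, this yields independent observations on $U_\ell$ with variance $v=1/(p+1)$. Lemma 2.2 gives $\mathbb E|U_\ell|\lesssim n\rho^{-1/2}$, so
$$\mathbb Ev\le6\delta^{-1}(\mathbb E|U_\ell|/n)^{1/2}\lesssim\delta^{-1}\rho^{-1/4}\le\rho^{-1/8}.$$

If $I\subset U_\ell$, estimate $\beta_I$ by soft thresholding its empirical version at $\sqrt{2v\log\rho}$. The conditional risk is at most $v/\rho$ when $\beta_I=0$, and at most $v(1+2\log\rho)$ in all cases [Donoho and Johnstone, 1994]. These intervals contribute $O(k\rho^{-1/8}\log\rho)$.

If $I=[u,u']\not\subset U_\ell$, estimate $\beta_I$ by zero. Since $\beta_I^2\le d(\theta^*_{u'}-\theta^*_u)^2$, Lemma 2.2 bounds the contribution of these intervals by $O(kd/\ell)=O(k\rho^{-1/2})$.

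As $d$ varies, $\rho$ runs through a geometric sequence bounded below by 16. Both contributions therefore sum to $O(k)$. $\square$

**Proof of Proposition 5.1.** Condition on the candidates and fix one of them, $\eta^\circ$. Let $g_\eta$ be the component of $X^{(3)}-\theta^*$ in the direction of $\eta-\eta^\circ$, with $g_\eta=0$ if the two vectors coincide. Each nonzero $g_\eta$ is standard normal. By the definition of $\hat\theta$,
$$\|\hat\theta-\theta^*\|^2+k(\hat\theta)\le\|\eta^\circ-\theta^*\|^2+k(\eta^\circ)+\tfrac14\|\hat\theta-\eta^\circ\|^2+4g_{\hat\theta}^2.$$
It follows that
$$\tfrac12\|\hat\theta-\theta^*\|^2\le\tfrac32\|\eta^\circ-\theta^*\|^2+k(\eta^\circ)+\sum_\eta\big(4g_\eta^2-k(\eta)\big)_+.$$
The last sum has bounded expectation, because there are three candidates for each index. Now apply Theorems 2.1 and 2.2, using $\Theta_2=\Theta_2^\uparrow\cup(-\Theta_2^\uparrow)$ when $k=2$. $\square$

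**Proof of Theorem 4.1: upper bound.** Fix $0<\gamma'<\min\{\gamma,1\}$, and take $\varepsilon\in(0,1/4)$ so small that
$$(1-4\varepsilon)(1-\varepsilon)\gamma/\gamma'>1+\varepsilon.\tag{7}$$

A *window* is a union of at most $1/\varepsilon$ consecutive dyadic intervals of equal length in $[n]$. The lengths of all windows add up to $O(\varepsilon^{-2}n\log n)$. Every interval $I$ contains a window $W$ with $|W|\ge(1-4\varepsilon)|I|$. Indeed, take the least $j\ge0$ with $2^j\ge\varepsilon|I|$, and join the dyadic intervals of length $2^j$ inside $I$.

Below, $z$ denotes a sum of observations divided by its standard deviation.

*Stage 1.* Observe every site $\lfloor\varepsilon N/(2n)\rfloor$ times, counting $X$, and reject if these observations give $z^2>\sqrt{\log\log n}$. Also choose a uniformly random cyclic arc $A$ of $\lceil\gamma'n\rceil$ sites, and observe each of its sites another $q=\lfloor(1-\varepsilon)N/|A|\rfloor$ times. Retain the windows in $A$ for which the latter observations give $z^2>2(1+\varepsilon)\log\log n$.

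*Stage 2.* For each retained window, take $q\lceil(\log n)^{\varepsilon/2}\rceil$ fresh observations per site. Keep the window if they give $z^2>(\log n)^{\varepsilon/2}$.

*Stage 3.* For each remaining window, take $q\lceil\log^2n\rceil$ fresh observations per site. Reject if some window gives $z^2>\log^2n$.

If a stage would exceed the budget, stop and reject.

Stage 1 leaves at least $\varepsilon N/2$ observations. Under $\mathbb P_0$, the expected cost of the other two stages is at most a constant, depending on $\varepsilon$, times
$$qn\log n\Big\{(\log n)^{-1-\varepsilon/2}+(\log n)^2e^{-(\log n)^{\varepsilon/2}/2}\Big\}=o(N).$$
Markov's inequality, together with a union bound at Stage 3, shows that the type I error tends to zero.

Under an alternative with $|I|\ge\varepsilon n$, the first statistic of Stage 1 has squared mean at least a constant multiple of $\log\log n$. The test then rejects with probability tending to one.

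If $|I|<\varepsilon n$, then $I\subset A$ with probability at least $\gamma'-\varepsilon$. On that event, by (7), the window $W\subset I$ has $q\mu^2|W|\ge c\log\log n$ for a fixed $c>2(1+\varepsilon)$ and all large $n$. With probability tending to one, either $W$ passes all three stages or the budget runs out. Both outcomes are rejections.

These estimates are uniform over the alternative, so $\limsup\mathcal E\le1-\gamma'+\varepsilon$. Let $\varepsilon\downarrow0$ and then $\gamma'\uparrow\min\{\gamma,1\}$. $\square$

### 6.2 Proofs of lower bounds

The lower bound in Theorem 4.1 is Lemma 3.1 with $m=n$ and $\nu=N/n$. The other lower bounds share the following preparation.

**Reduction to one block.** For an integer $K\asymp k$, put
$$m=\lfloor n/K\rfloor,\qquad\beta=4B/K,\qquad\nu=1+\beta/m\asymp N/n.$$
Set the first $n-Km$ coordinates to zero, and fill the remaining $K$ blocks of length $m$ with independent draws from a finitely supported prior $\Pi$. For the isotonic model, also add $(i-1)M$ to block $i$, where $M$ is the largest entry allowed by $\Pi$.

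At least half of the blocks receive at most $\beta/2$ follow-ups in expectation. For any such block, the parameters and observations of the other blocks can be regarded as auxiliary randomness. Hence the minimax risk is at least $Kr(\Pi)/2$, where $r(\Pi)$ is the least Bayes risk among procedures on $[m]$ that use at most $\beta/2$ follow-ups in $\Pi$-expectation. A fixed design induces a fixed design on the block.

Note that $m/(1+\beta)\asymp n/(k+B)$. If this ratio is bounded, so is $D$. If it is large, it is of order $D$ and $\nu\asymp1$.

**Two standard bounds.** Suppose first that $\Pi=\frac12\delta_0+\frac12\Pi_1$, where $\|\eta\|^2=\tau$ on the support of $\Pi_1$. Then the expected number of follow-ups under $\mathbb P_0$ is at most $\beta$, so $\mathbb E_0T_{[m]}\le\nu m$. By considering the event $\{\|\hat\eta\|^2\ge\tau/4\}$, we see that the Bayes risk is at least
$$\frac\tau8\Big\{1-\mathrm{TV}\Big(\mathbb P_0,\int\mathbb P_\eta\,d\Pi_1(\eta)\Big)\Big\}.\tag{8}$$

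Suppose next that $\Pi$ is uniform on $J\ge4$ vectors whose pairwise squared distances are at least $\tau$. Let $\overline{\rm KL}$ be the average divergence of their laws from a common reference law. Fano's inequality bounds the Bayes risk below by
$$\frac\tau4\Big(\frac12-\frac{\overline{\rm KL}}{\log J}\Big).\tag{9}$$
Divergences are computed by the chain rule:
$$\mathrm{KL}(\mathbb P_\eta\|\mathbb P_{\eta'})=\frac12\sum_x(\eta_x-\eta'_x)^2\,\mathbb E_\eta T_{\{x\}}.$$

We also need a change of measure that is valid under sequential sampling.

**Lemma 6.1.** *Let $0<\alpha<1$, $\Lambda>1$ and $\kappa=(1-\alpha)^2/(4\alpha)$. Let $I_1,\dots,I_R$ be disjoint sets of sites, and let $\mu,t>0$ satisfy $\mu^2t\le2\alpha\log\Lambda$. For every sampling rule there are random variables $0\le L_i\le\Lambda$ such that:*

*(a) $\mathbb P_{\mu\mathbf 1_{I_i}}(F)\ge\mathbb E_0[L_i;F\cap\{T_{I_i}\le t\}]$ for every event $F$;*

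*(b) $\mathbb E_0|R^{-1}\sum_iL_i-1|\le(\Lambda/R+2\Lambda^{-\kappa})^{1/2}$;*

*(c) if the design is fixed, then $\mathbb E_0[L_i;T_{I_i}>t]\le\mathbb P_0(T_{I_i}>t)$.*

In particular, take the $m$ singletons, $\alpha=1/2$ and $\mu^2=t^{-1}\log\Lambda$. If $\Pi_1$ is uniform on the resulting spikes, then (a) and (b) give
$$\mathrm{TV}\Big(\mathbb P_0,\int\mathbb P_\eta\,d\Pi_1\Big)\le\Big(\frac\Lambda m+2\Lambda^{-1/8}\Big)^{1/2}+\frac1m\sum_{i=1}^m\mathbb E_0[L_i;T_{\{i\}}>t].\tag{10}$$

**Proof of Theorem 3.1: Part 1.** We prove (4), taking $K=\lfloor k/2\rfloor$.

First let $\Pi$ be uniform on the four constant vectors with values $0,h,2h,3h$, where $h^2=1/(16\nu m)$. With reference law $\mathbb P_0$, we have $\overline{\rm KL}\le9/32<(\log4)/4$. By (9), $r(\Pi)\gtrsim1/\nu$, and hence
$$\mathcal R(\Theta_k^\uparrow,B)\gtrsim k/\nu.\tag{11}$$
This proves (4) when $m/(1+\beta)$ is bounded.

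Otherwise, consider the lengths $\ell_j=4^j\lceil1+\beta\rceil\le m$, $j\ge0$. There are $J\asymp\log D$ of them. Put $\tau=(\log J)/4$, and let $\eta_j$ equal $\sqrt{\tau/\ell_j}$ on the last $\ell_j$ sites and zero elsewhere. Distinct $\eta_j$ have inner product at most $\tau/2$, so their squared distances are at least $\tau$. Under the uniform prior on these vectors,
$$\overline{\rm KL}\le\frac\tau2\Big(1+\frac\beta{\ell_0}\Big)\le\tau.$$
Thus (9) gives $r(\Pi)\gtrsim\log\log(16D)$. $\square$

**Proof of Theorem 3.1: Part 2.** We prove (5), taking $K=\lfloor(k-1)/2\rfloor$. A vector with at most one bump in each block then belongs to $\Theta_k$. By (11), each of the two terms in (5) needs proof only when it is large.

For the first term, use (10) with $t=1$ and $\Lambda=\{m/(1+\beta)\}^{1/2}$. The event $T_{\{i\}}>1$ means that site $i$ was followed up. Hence the last term of (10) is at most $\Lambda\beta/m\le1/\Lambda$. For large $\Lambda$ the total variation is at most $1/2$, and (8) gives $r(\Pi)\gtrsim\log\Lambda\asymp\log(eD)$.

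For the second term, let $\Pi_1$ be the law of the bump in Lemma 3.1 with $\gamma=1/2$. For large $m$, (8) gives $r(\Pi)\gtrsim\nu^{-1}\log\log m$. Since $m\asymp n/k$, this completes the proof. $\square$

**Proof of Theorem 3.2.** For the upper bounds, observe each site $\lfloor N/n\rfloor$ times and use (6). For the lower bounds, (11) allows us to assume that $m$ is large.

For $\Theta_k$, take $K=\lfloor(k-1)/2\rfloor$ and use (10) with $t=4\nu$ and $\Lambda=\sqrt m$. By Lemma 6.1(c) and Markov's inequality, the last term is at most $1/4$. Then (8) gives $r(\Pi)\gtrsim\nu^{-1}\log m$.

For $\Theta_k^\uparrow$, take $K=\lfloor k/3\rfloor$. Draw $a$ uniformly from the integers in $(m/2,m]$. Independently, draw $\ell$ uniformly from the $J\asymp\log m$ powers of four in $[1,m/2]$. With $\tau=(\log J)/(4\nu)$, put
$$\eta=\sqrt{\tau/\ell}\,\mathbf 1_{(a-\ell,a]}+\sqrt\tau\,\mathbf 1_{(a,m]}.$$
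Reveal $a$, and use the law under $\sqrt\tau\,\mathbf 1_{(a,m]}$ as reference. The design is independent of $(a,\ell)$. Given $\ell$, each site lies in $(a-\ell,a]$ with probability at most $2\ell/m$. The divergence averaged over $(a,\ell)$ is therefore at most $\tau\nu$. Averaging (9) over $a$ gives $r(\Pi)\gtrsim\nu^{-1}\log\log m$. $\square$

### 6.3 Proofs of auxiliary results

**Proof of Lemma 2.1.** Fewer than $b$ sites lie in no bin. They have infinite score and so belong to $U$.

Call a site *regular* if it lies in a bin on which $\theta^*$ is constant. At most $kb$ sites are not regular. The score of a regular site is the largest absolute value among $j$ centered normal variables of variance at most one. It is therefore at least $t$ with probability at most $2je^{-t^2/2}$.

If $x\notin U$ and $S_b(x)\ge t$, then at least $kb$ regular sites have score at least $t$. By Markov's inequality,
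$$\mathbb P(x\notin U,\ S_b(x)\ge t)\le2\rho je^{-t^2/2}.\tag{12}$$

The bins on which $\theta^*$ is not constant split into at most $2k$ intervals of constancy. Fix one of these, $P$, inside a bin $A$, and put $\Delta=|\bar\theta^*_P-\bar\theta^*_A|$. The maximal dyadic subintervals $I$ of $P$ partition $P$, and at most two have any given length.

Put $s_I=\sqrt{|I|}\,\Delta$. For $x\in I$, the score $S_b(x)$ is at least the absolute value of a normal variable with mean $\pm s_I$ and variance at most one. Taking $t=s_I/2$ in (12) gives
$$\mathbb P(x\notin U)\le e^{-s_I^2/8}+2\rho je^{-s_I^2/8}\le3\rho je^{-s_I^2/8}.$$
Thus $P$ contributes at most $\sum_Is_I^2\min\{1,3\rho je^{-s_I^2/8}\}$.

The numbers $s_I^2$ lie in a geometric sequence of ratio two, with each value occurring at most twice. The terms with $s_I^2\le16\log(3\rho j)$ therefore sum to $O(\log(3\rho j))$. Each remaining term is at most $s_I^2e^{-s_I^2/16}$, and these sum to $O(1)$. $\square$

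**Proof of Lemma 2.2.** We first show that, for $x\le x'$ in $[n]$ and $y>0$,
$$\max\big\{\mathbb P(\tilde\theta_x\ge\theta^*_{x'}+y),\ \mathbb P(\tilde\theta_{x'}\le\theta^*_x-y)\big\}\le e^{-(x'-x+1)y^2/2}.\tag{13}$$
The argument is a familiar one; compare Zhang [2002]. The min-max formula for isotonic regression gives
$$\tilde\theta_x\le\max_{u\le x}\bar X^{(1)}_{[u,x']}\le\theta^*_{x'}+\max_{t\ge x'-x+1}V_t/t,$$
where $V_t$ is the sum of the $t$ errors ending at $x'$. If $V_t\ge ty$, then the martingale $\exp(yV_t-ty^2/2)$ is at least $\exp(ty^2/2)$. Doob's maximal inequality gives the first bound in (13), and the second is symmetric.

By monotonicity, $x\in U_\ell$ exactly when $\tilde\theta_{x+\ell}-\tilde\theta_{x-\ell}\ge\ell^{-1/2}$. Suppose that $x$ is at distance at least $(t+1)\ell$ from both ends of its constant piece, for an integer $t\ge1$. Then (13) with $y=\ell^{-1/2}/2$ gives $\mathbb P(x\in U_\ell)\le2e^{-t/8}$. For each integer $t\ge0$, at most $2k\ell$ sites have distance in $[t\ell,(t+1)\ell)$ from the nearer end of their piece. Summing over $t$ gives $\mathbb E|U_\ell|\lesssim k\ell$.

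For the second claim, put $\Delta=\theta^*_{u'}-\theta^*_u$. We may assume that $\Delta\ge2\ell^{-1/2}$. If $I\not\subset U_\ell$, then $u+\ell$ and $u'-\ell$ lie in $[n]$, and
$$\tilde\theta_{u+\ell}-\tilde\theta_{u'-\ell}<\ell^{-1/2}\le\Delta/2.$$
Hence $\tilde\theta_{u+\ell}\le\theta^*_{u'}-\Delta/4$ or $\tilde\theta_{u'-\ell}\ge\theta^*_u+\Delta/4$. Since $u+\ell-u'\ge\ell/2$, (13) gives $\mathbb P(I\not\subset U_\ell)\le2e^{-\ell\Delta^2/64}$. Multiplying by $\Delta^2$ proves the claim. $\square$

**Proof of Lemma 6.1.** Define
$$M_i=\exp\Big\{\sum(\mu Y-\mu^2/2)\Big\},\qquad L_i=M_i\mathbf 1\{M_i\le\Lambda\},$$
where the sum runs over the first $\lfloor t\rfloor$ observations $Y$ taken in $I_i$, or over all of them if there are fewer. On $\{T_{I_i}\le t\}$, the variable $M_i$ equals the likelihood ratio $d\mathbb P_{\mu\mathbf 1_{I_i}}/d\mathbb P_0$. This proves (a).

Under $\mathbb P_0$, each observation is standard normal given the past, and whether it enters the sum is decided before it is seen. Hence $\mathbb E_0M_i=1$, and the same holds with any real number in place of $\mu$. Likewise $\mathbb E_0M_iM_{i'}=1$ for $i\ne i'$, because no observation enters both sums.

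Replacing $\mu$ by $(1+s)\mu$, with $s>0$, shows that
$$\mathbb E_0M_i^{1+s}\le e^{s(1+s)\mu^2t/2}\le\Lambda^{\alpha s(1+s)}.$$
With $s=(1-\alpha)/(2\alpha)$, this gives $1-\mathbb E_0L_i\le\Lambda^{-s}\mathbb E_0M_i^{1+s}\le\Lambda^{-\kappa}$. We also have $\mathbb E_0L_i^2\le\Lambda$ and $\mathbb E_0L_iL_{i'}\le1$. Expanding the square,
$$\mathbb E_0\Big(R^{-1}\sum_iL_i-1\Big)^2\le\Lambda/R+2\Lambda^{-\kappa},$$
which proves (b).

For a fixed design, $M_i$ has conditional mean one given the design. This proves (c). $\square$

**Proof of Lemma 3.1.** Put $J=\lfloor\log m/(2\log\log m)\rfloor$. Then $J^J\le\sqrt m$, so $m'=J^J\lfloor m/J^J\rfloor$ satisfies $m'/m\to1$.

Starting from $[m']$ at level 0, split each interval into $J$ equal children, down to level $J$. Let $\pi_m$ choose a level uniformly from $[J]$, and then an interval $I$ uniformly from that level. Write $I^+$ for the parent of $I$, and $\langle\cdot\rangle$ for averaging over $\pi_m$.

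Fix $\alpha\in(0,1)$ and put
$$\Lambda=(\log m)^\alpha,\qquad\lambda=\alpha^2/\gamma,\qquad w(I)=\frac{T_I}{\nu|I|}.$$
Apply Lemma 6.1 to the children of each parent, with $\mu^2=\tau/|I|$ and $t=\lambda\nu|I|$. This is allowed because $\mu^2t=2\alpha\log\Lambda$. Denote the resulting variables by $L_I$. For any event $F$, part (a) and the bound $L_I\le\Lambda$ give
$$\mathbb P_I(F)\ge\mathbb E_0\big[L_I;\,F\cap\{w(I^+)\le\alpha\lambda\}\big]-\Lambda\,\mathbb P_0\big(w(I^+)\le\alpha\lambda,\ w(I)>\lambda\big).\tag{14}$$

*The first term.* The event in this term is the same for all children of a parent. By part (b), the average of the term is at least
$$\mathbb P_0(F)-\big\langle\mathbb P_0(w(I^+)>\alpha\lambda)\big\rangle-(\Lambda/J+2\Lambda^{-\kappa})^{1/2}.$$
At every level, the mean of $w$ over the intervals is $T_{[m']}/(\nu m')$. Markov's inequality therefore gives
$$\big\langle\mathbb P_0(w(I^+)>\alpha\lambda)\big\rangle\le\frac{m}{m'\alpha\lambda}=\frac{m}{m'}\cdot\frac{\gamma}{\alpha^3}.$$

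*The second term.* Fix the entire record of the procedure, and draw $x$ uniformly from $[m']$. Let $I_j(x)$ be the interval of level $j$ that contains $x$. With respect to the randomness of $x$ alone, the sequence
$$w_j=w(I_j(x)),\qquad j=0,\dots,J,$$
is a nonnegative martingale. Each $j$ with $w_{j-1}\le\alpha\lambda$ and $w_j>\lambda$ completes an upcrossing of $[\alpha\lambda,\lambda]$. By Doob's upcrossing inequality, the expected number of upcrossings is at most
$$\frac{\mathbb E_x(\alpha\lambda-w_J)_+}{\lambda-\alpha\lambda}\le\frac\alpha{1-\alpha}.$$
This holds for every record, so
$$\big\langle\mathbb P_0\big(w(I^+)\le\alpha\lambda,\ w(I)>\lambda\big)\big\rangle\le\frac{\alpha}{(1-\alpha)J}.$$

Now average (14) over $\pi_m$ and take the supremum over $F$. We obtain
$$\mathrm{TV}\Big(\mathbb P_0,\int\mathbb P_I\,d\pi_m\Big)\le\frac m{m'}\cdot\frac\gamma{\alpha^3}+\Big(\frac\Lambda J+2\Lambda^{-\kappa}\Big)^{1/2}+\frac{\alpha\Lambda}{(1-\alpha)J}.$$
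The right side depends on neither $\nu$ nor the sampling rule. It tends to $\gamma/\alpha^3$, because $\Lambda\to\infty$ and $\Lambda/J\to0$. Since $\pi_m$ does not depend on $\alpha$, letting $\alpha\uparrow1$ finishes the proof. $\square$
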